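# MODIFIED DANTZIG CUTS: NONTERMINATION UNDER PROMPT REOPTIMIZATION AND A DOUBLY EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $R$ index the nonbasic variables in a tableau of a pure integer program. Call

$$\sum_{j\in S}x_j\ge 1,\qquad S\subseteq R,$$

a *unit cut* if it is valid for the corner polyhedron of the tableau. Bowman and Nemhauser obtained a finite dual simplex algorithm from such cuts by postponing reoptimization, and left open whether the postponement is needed. We show that it is. On one problem in two variables, every choice of unit cuts fails to terminate if each cut is followed by reoptimization. With their choice of cuts, no fixed bound on the postponement suffices. We also give two-variable problems with $(n+1)$-bit data on which every dual simplex method built from unit cuts and complete reoptimizations needs more than $2^{2^n-5}$ cuts. For bounded feasible problems in two variables, doubly exponentially many unit cuts are enough.

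---

We are concerned with the pure integer program

$$\max x_0=cx,\qquad Ax=b,\qquad x\ge 0 \text{ and integer}, \tag{1}$$

whose data are integers. Write a tableau with nonbasic index set $R$ as $x_i=d_{i0}-\sum_{j\in R}d_{ij}x_j$. If $d_{i0}$ is fractional, every solution of (1) satisfies

$$\sum_{j\in S}x_j\ge 1 \tag{2}$$

for $S=R$ (Dantzig [7]), for

$$S=\{j\in R\mid d_{ij}\ne 0\} \tag{3}$$

(Charnes and Cooper [3]), and for

$$S=\{j\in R\mid d_{ij}\text{ is not an integer}\}. \tag{4}$$

Gomory and Hoffman [10] showed that the choice $S=R$ need not converge. Bowman and Nemhauser [2] proved that (3) and (4) give a finite algorithm, and Rubin and Graves [13] strengthened (4) by group-theoretic means. Cornuéjols and Patil [6] have recently studied closures of Dantzig cuts.

The algorithm of [2] has an unusual feature. It goes on cutting from a primal infeasible tableau until the source variable has lost its fractional part, and only then restores feasibility. Its authors report that they could not prove finiteness when feasibility is always restored at once, as it is in Gomory's method [8]. We know of no later answer. Theorem 1 shows that finiteness is then lost, however the unit cuts are chosen. Theorem 2 shows that, with the cuts of [2], it is also lost under any fixed limit on the postponement. Both examples use the mechanism of [10]: a point at which every slack equals 1 survives any cut (2) with two terms. The new task is to keep cuts with one term from ever becoming available, although [2] shows that they must appear if reoptimization is postponed long enough. Nonterminating examples for other cutting plane methods are given by Mathis [12] and by Basu, Conforti, Di Summa and Jiang [1].

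We then ask how many cuts a terminating method needs. Cut (4) is a sum of two Gomory cuts [2], so the planar examples of large rank in Chvátal [4] give a lower bound exponential in the input length. Exponential lower bounds are also known for other lexicographic methods [5, 11]. We know of no larger bound for (2). Theorem 3 gives a doubly exponential one, for the algorithm of [2] and every other method in the class defined next. Theorem 4 shows that this is the right order of growth for bounded feasible problems in two variables.

## THE ALGORITHMS

Inequality (2) is a *unit cut* if it holds for every integer solution of the current equations whose nonbasic variables are nonnegative. This is validity for the corner polyhedron [9]. It covers (3) and (4), taken from any row or integer combination of rows with a fractional constant term. The slack $\sum_{j\in S}x_j-1$ becomes a new integer variable and is not rescaled.

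A *unit cut method* starts from an optimal tableau of the linear relaxation. It applies the following operations, in any order and with any treatment of ties, until the basic solution is feasible and integer.

1. **Cut.** Append a unit cut and make one dual simplex pivot in its row.
2. **Reoptimize.** If the tableau is primal infeasible, make dual simplex pivots until it is feasible.

A run has *delay at most $k$* if, among any $k+1$ successive cuts, at least one is taken from a primal feasible tableau. Delay 0 means that feasibility is restored after every cut.

The algorithm of [2] is a unit cut method. It takes (4) from the topmost fractional row, the objective row being first. It also carries a redundant bounding row. The slack of that row is positive at all feasible points, so it is basic whenever a cut is taken, and we may ignore it.

All tableaux are dual feasible. Hence the objective value never increases, it is an upper bound for the current relaxation, and a primal feasible tableau is optimal.

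Our problems are given by inequalities in two integer variables $x,y$. We identify each inequality with its slack, an affine function of $(x,y)$ with integer coefficients. A tableau then has two nonbasic slacks $s,s'$. The only candidates for a unit cut are $s-1$, $s'-1$ and the *sum cut* $s+s'-1$.

**LEMMA:** If $s$ is nonbasic and the line $s=0$ contains a lattice point, then $s-1$ is not a unit cut. This applies whenever the coefficients of $x$ and $y$ in $s$ are coprime.

**PROOF:** The lattice points of the line are unbounded in both directions, and $s'$ is not constant on it. So one of them has $s=0$ and $s'\ge0$. ∎

## NONTERMINATION PROOFS

**THEOREM 1:** No unit cut method with delay 0 terminates on the problem

$$\max y,\qquad -3x+y\le1,\quad 3x+2y\le 1,\quad x+4y\le 1,\quad x\ge-1,\quad y\ge0,\quad x,y\text{ integer}. \tag{5}$$

Each linear program that arises has exactly one optimal basis, and that basis admits exactly one unit cut.

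(Replacing $x$ by the variable $x+1$ and adding slacks puts (5) in the form (1). Its only integer solution is $(0,0)$.)

**PROOF:** Represent $px+hy\le1$ by the point $(p,h)$. The sum cut of two such inequalities is represented by the sum of their points.

Suppose that two of the points present, one with $p<0$ and one with $p>0$, lie on a line $h=\varphi(p)=\alpha+\kappa p$ with $\alpha>1$. Suppose also that all other points lie strictly below this line. Then $(x,y)=(-\kappa/\alpha,\,1/\alpha)$ satisfies those two inequalities with equality and the others strictly. It has $0<y<1$, and hence $x>-1/3$, so neither lower bound is tight. Since $(0,1)$ is a positive combination of the two points, their slacks are the nonbasic variables of the only optimal basis. The solution is not integer.

We show that the following situation recurs. For some even $H\ge4$, the points present are $(-3,1)$, $(3,2)$, $(1,H)$, and possibly others of the forms

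$$(-2,h),\ h\le \tfrac H4;\qquad (-1,h),\ h\le \tfrac H2-1;\qquad (1,h),\ h<H;\qquad (2,h),\ h\le \tfrac H2+1. \tag{6}$$

This holds initially with $H=4$. The next four iterations are as follows.

| | Nonbasic pair | $\varphi(p)$ | Sum cut |
|---|---|---|---|
| i | $(-3,1),\ (1,H)$ | $1+(H-1)(p+3)/4$ | $(-2,H+1)$ |
| ii | $(-2,H+1),\ (1,H)$ | $H+(1-p)/3$ | $(-1,2H+1)$ |
| iii | $(-1,2H+1),\ (3,2)$ | $2+(2H-1)(3-p)/4$ | $(2,2H+3)$ |
| iv | $(-1,2H+1),\ (2,2H+3)$ | $2H+1+2(p+1)/3$ | $(1,4H+4)$ |

In each case $\varphi(0)>1$, and the other points lie strictly below the line:

- In (i), $\varphi(-2)=(H+3)/4$, $\varphi(-1)=(H+1)/2$, and $\varphi(p)\ge H$ for $p\ge1$.
- In (ii), $\varphi\ge H-2/3$ on $[-3,3]$, while the other points have $h\le H-1$.
- In (iii), $\varphi(1)=H+3/2$, $\varphi(2)=H/2+7/4$, and $\varphi(p)\ge 2H+1$ for $p\le-1$.
- In (iv), $\varphi\ge 2H-1/3$ on $[-3,3]$, while the other points have $h\le H+1$.

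Since $H$ is even, every point in a nonbasic pair has coprime coordinates. By the Lemma, the sum cut is the only unit cut each time. After (iv), the situation (6) holds with $4H+4$ in place of $H$. ∎

The objective values are $4/13,\ 3/13,\ 4/29,\ 3/29,\ 4/61,\dots$

A method that may postpone reoptimization has many possible runs, so exhibiting one periodic pattern is no longer enough. We use an arithmetic invariant instead. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers.

**THEOREM 2:** Let $k\ge0$, let $q>F_{2k+5}$ be prime, and consider

$$\max y,\qquad -1\le y-qx\le 1,\quad x+2y\le 2q-2,\quad x,y\ge0\text{ and integer}. \tag{7}$$

Suppose a unit cut method takes (3) or (4) from the objective row whenever the objective value is fractional. Then no run with delay at most $k$ terminates. The objective value stays above $q-2$, although the integer optimum is 1.

**PROOF:** Note that $q\ge7$. If $x\ge1$, then $y\ge q-1$ and $x+2y\ge 2q-1$. So integer solutions have $x=0$, and the optimum is 1.

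*Coordinates.* Put $z=(u,v)$, where $u=y-qx$ and $v=x+2y-(2q-3)$. The three main constraints read $a\cdot z\le1$ for the vectors $a=(1,0),(-1,0),(0,1)$. Call the first two the *sides*. A sum cut again adds the two vectors. With $c=(1,q)$,

$$y=y^*+\frac{c\cdot z}{2q+1},\qquad y^*=\frac{q(2q-3)}{2q+1}>q-2 .$$

Any point with $|u|\le1$ and $c\cdot z>0$ has $x,y>0$. The first optimum is $z=(1,1)$, where $y=(2q^2-2q+1)/(2q+1)<q-1$.

For $a=(m,w)$, call $w$ the *weight* of $a$ and put $\pi(a)=qm-w$. Then $\pi(c)=0$, the sides have $\pi=\pm q$, and $\pi(a)\ne0$ whenever $q\nmid w$. Let $\Delta(a)$ be the triangle with vertices $(1,0)$, $(-1,0)$ and $a$.

Call an optimal tableau *fresh* if its nonbasic vectors are a side $e_0$ and a vector $a_0$ of weight $w_0>0$ such that

$$q\nmid w_0,\qquad |\pi(a_0)|<q,\qquad\text{all vectors present lie in }\Delta(a_0). \tag{8}$$

The first tableau is fresh, with $a_0=(0,1)$. We show that a run passes from any fresh tableau to a later one, keeping $y^*<y<q-1$ on the way. Let $T_0$ be fresh, and let $T_j$ be the tableau after $j$ further cuts with no intervening reoptimization.

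*The cuts are sum cuts.* We claim the following for $j\le 2k+4$:

- All cuts leading to $T_j$ are sum cuts.
- Each nonbasic vector of $T_j$ other than $e_0$ has $|\pi|<q$ and weight $iw_0$ for an integer $1\le i\le F_{j+1}$.
- In $T_j$ we have $y^*<y<q-1$.

Assume the first two statements for $T_j$, as we may for $j=0$. Let its nonbasic vectors be $a,a'$, with weights $w,w'$. Since $q$ is prime and $F_{j+1}<q$, both have $\pi\neq0$. Dual feasibility therefore gives $c=\lambda a+\lambda'a'$ with $\lambda,\lambda'>0$, and $\pi(a),\pi(a')$ have opposite signs.

From $\lambda w+\lambda'w'=q$, a vector of positive weight has multiplier at most $q$. From $\lambda|\pi(a)|=\lambda'|\pi(a')|$, a side has a smaller multiplier than its partner. Thus the entries $\lambda/(2q+1)$ and $\lambda'/(2q+1)$ of the objective row lie strictly between 0 and 1. The objective value is $y^*+(\lambda+\lambda')/(2q+1)$, and it has never increased. So it lies between $y^*$ and $q-1$ and is fractional. Both (3) and (4) therefore give the sum cut $a+a'$.

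The opposite signs imply $|\pi(a+a')|<q$. The first cut is $a_1=a_0+e_0$. Here $\pi(a_1)$ has the sign of $\pi(e_0)$, so dual feasibility forces $a_1$ to replace $e_0$. Thus $T_1$ has two nonbasic vectors of weight $w_0$. Each later cut replaces one of the two weights by their sum, which gives the Fibonacci bound. The claim follows by induction. The determinant of the nonbasic pair is $\pm w_0$ throughout.

*Which $T_j$ are feasible.* The basic solution of $T_1$ is $z=(0,1/w_0)$, which is feasible by (8). In $T_1$, every vector present lies in one of the triangles of the two nonbasic vectors. We show that this property persists.

Let $2\le j\le 2k+4$. Let the $j$th cut be $a=a'+a''$, where $a'$ remains nonbasic and $a''$ is replaced. The weights satisfy $w=w'+w''$ and $w',w''\ge w_0$. Since $\det(a',a)=\pm w_0$, there is a side $e$ with

$$a'=\frac{w'}{w}\,a+\frac{w_0}{w}\,e,\qquad a''=\frac{w''}{w}\,a-\frac{w_0}{w}\,e. \tag{9}$$

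Now $0\in\Delta(a)$, $w'+w_0\le w$ and $w''+w_0\le w$. Hence $a',a''\in\Delta(a)$. All earlier vectors lie in $\Delta(a')\cup\Delta(a'')$, so all vectors present lie in $\Delta(a)$.

Define $\hat z$ by $a\cdot\hat z=e\cdot\hat z=1$. Every vector in $\Delta(a)$ has product at most 1 with $\hat z$. By (9), $c$ is a positive combination of $a$ and $e$. So $\hat z$ is the unique optimum of the current relaxation, and it has $x,y>0$. Also by (9),

$$a'\cdot\hat z=\frac{w'+w_0}{w},\qquad a''\cdot\hat z=\frac{w''-w_0}{w}<1 .$$

If $w''=w_0$, then $\hat z$ is the basic solution of $T_j$, so $T_j$ is feasible.

If $w''>w_0$, then $a'\cdot\hat z<1$. The basic solution of $T_j$ is then not $\hat z$, so $T_j$ is infeasible. Moreover, $e$ is the only point of $\Delta(a')\cup\Delta(a'')$ whose product with $\hat z$ is 1. Thus only the slacks of $a$ and $e$ vanish at $\hat z$. Reoptimization, however it is carried out, ends with these two nonbasic. The resulting tableau is fresh.

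*The delay.* Among the nonbasic vectors of $T_1,T_2,\dots$, only $a_0$ and $a_1$ have weight $w_0$. The second cut replaces one of them, and the other can be replaced only once. So at most one of $T_3,\dots,T_{2k+4}$ is feasible. If cuts were taken from all these $2k+2$ tableaux, then $k+1$ successive cuts would come from infeasible tableaux. The run cannot stop, since $y$ is fractional. It must therefore reoptimize an infeasible $T_j$ with $j\le 2k+4$, and this gives a fresh tableau. ∎

## THE NUMBER OF CUTS

The next theorem places no restriction on the delay, the source rows or the choice among unit cuts.

**THEOREM 3:** Let $q=2^n$ with $n\ge2$. On the problem

$$\max y,\qquad -1\le y-qx\le1,\quad 2y\le 2q-3,\quad x,y\ge0\text{ and integer}, \tag{10}$$

every unit cut method takes more than $2^{q-5}$ cuts before its objective value reaches the integer optimum.

**PROOF:** As in (7), integer solutions have $x=0$, and the optimum is 1. Follow a run up to the first moment at which the objective value is 1. A feasible point with $y>1$ has $x,y>0$, and a cut makes only its own slack nonbasic. So $x$ and $y$ are basic whenever a cut is taken in this part of the run.

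Put $u=y-qx$. A *ceiling* is a slack $t=\beta-gy$ with $\beta$ an integer and $g$ a positive even integer. Its *size* is $g=g(t)$ and its *height* is $\eta(t)=\beta/g$. A *wall* is a slack of the form

$$r=1\pm u+\sum_{i}(t_i-1),$$

where the $t_i$ are ceilings already present. The list may be empty and may contain repetitions. Apart from $x,y\ge0$, problem (10) consists of two walls and the ceiling $t_0=2q-3-2y$.

*Only walls and ceilings arise.* Assume this is so up to some cut. Two ceilings are parallel, so they cannot both be nonbasic. Nor can two walls with the same sign of $u$: by dual feasibility, $y$ is a constant minus a nonnegative combination of the nonbasic slacks, and $u$ would not cancel.

In a wall, the coefficient of $x$ is $\pm2^n$ and that of $y$ is odd. By the Lemma, $r-1$ is never a unit cut. Neither is $t-1$ when $\eta(t)$ is an integer. Three possibilities remain:

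(a) $t-1$, where $\eta(t)$ is not an integer. This is a ceiling of the same size, lower by $1/g(t)$.

(b) $r+t-1$. This is a wall.

(c) $r+r'-1$, for walls of opposite signs. This is

$$t=1+\sum_i(t_i-1), \tag{11}$$

where the sum runs over both lists. The lists are not both empty, since $r$ and $r'$ are not parallel. So $t$ is a ceiling, of size $\sum_i g(t_i)$.

*A ceiling of type (c) has two nearby terms.* Every ceiling, including $t_0$, is nonbasic when it first appears, and the objective value then equals its height. The objective value never increases. So every ceiling is nonnegative at every later basic solution, whether feasible or not.

Let a cut $t$ of type (c) be taken at a basic solution with objective value $\bar y$. There $t=-1$, so (11) gives $\sum_i(1-t_i)=2$. Each term is at most 1, so at least two terms are positive. They may be copies of the same ceiling. For each of them, $\eta(t_i)<\bar y+1/g(t_i)$. Also $\bar y=\eta(t)+1/g(t)$ and $g(t)\ge g(t_i)$. Hence at least two terms of (11) satisfy

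$$\eta(t_i)<\eta(t)+\frac{2}{g(t_i)}\le\eta(t)+1. \tag{12}$$

*Sizes double with each unit of descent.* We claim that for every ceiling $t$ and every integer $\ell\le q-1$,

$$\eta(t)<\ell\quad\text{implies}\quad g(t)\ge 2^{\,q-\ell}. \tag{13}$$

For $\ell=q-1$ this says only that $g(t)\ge2$. For $\ell\le q-2$, use induction on the order in which the ceilings appear. The hypothesis fails for $t_0$.

Suppose $t=t'-1$ is of type (a) and $\eta(t)<\ell$. Both heights are multiples of $1/g(t)$, so $\eta(t')\le\ell$. Since $\eta(t')$ is not an integer, $\eta(t')<\ell$. Thus $g(t)=g(t')\ge2^{q-\ell}$.

If $t$ is of type (c), then (12) supplies two terms of height below $\ell+1$. Each has size at least $2^{q-\ell-1}$, and sizes add. This proves (13).

*Counting.* Put $\delta=2^{4-q}$. Every ceiling of height below 2 is at most $\delta$ lower than some earlier ceiling. For type (a), the drop is at most $2^{2-q}$ by (13). For type (c), a term satisfying (12) has height below 3, hence size at least $2^{q-3}$, and (12) bounds the drop by $\delta$.

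Let $\mu$ be the minimum of 2 and the heights of all ceilings present. Initially $\mu=2$, and each cut lowers $\mu$ by at most $\delta$.

When the objective value is 1, the point $u=0$, $y=5/4$ must violate some constraint. If all ceilings were at least 1 at this point, then so would be all walls, and no constraint would be violated. So some ceiling has $\eta(t)<5/4+1/g(t)<2$. By (13), $g(t)\ge4$, and hence $\mu<3/2$. The number of cuts therefore exceeds $1/(2\delta)=2^{q-5}$. ∎

For $n=7$, no number in (10) exceeds 253, and more than $2^{123}$ cuts are needed.

The upper bound is the finiteness argument of [2], with an estimate of the coefficients added.

**THEOREM 4:** Some unit cut method solves every two-variable problem of input length $L$, with nonzero objective and with a bounded feasible region containing a lattice point, in $2^{2^{O(L)}}$ cuts.

**PROOF:** After a unimodular change of variables, the objective is a positive multiple of $y$. All constraints, including the original sign restrictions, then read $px+hy\le b$ with $|p|,|h|\le K$. The region lies in $|x|,|y|\le W$. Here $K$ and $W$ are integers of size $2^{O(L)}$. Carry the rows of $y$ and $x$, in that order, and keep the columns lexicographically positive.

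Proceed in stages, each starting from an optimal tableau and ending with reoptimization.

- If $y$ is fractional, take (4) from its row until $y$ is at most the integer part of its starting value.
- Otherwise, take (4) from the row of $x$ until $x$ is at most the integer part of its starting value or $y$ has decreased.

Stages of the first kind have distinct values of $\lfloor y\rfloor$. Stages of the second kind have distinct values of $(y,\lfloor x\rfloor)$. So there are $N=O(W^2)$ stages.

Let $(p,h)$ and $(p',h')$ be the coefficient vectors of the nonbasic constraints. Dual feasibility gives $pp'\le0$, so every cut has $|p|\le K$. Within a stage all cut pivots are $-1$, so $D=|ph'-p'h|$ is constant. The entries in the row of $y$ are $|p'|/D$ and $|p|/D$.

In a stage of the first kind, each cut lowers $y$ by at least $1/D$, so there are at most $D$ cuts. A sum cut requires $pp'<0$ and strictly decreases $|p|+|p'|$. The other cuts leave the coefficient vectors unchanged. So the stage has at most $2K$ sum cuts.

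In a stage of the second kind, a cut that leaves $y$ unchanged pivots in a column whose $y$ entry is zero. Then, say, $p'=0$, and $x$ falls by $1/|p|\ge1/K$. So the stage has at most $K$ cuts.

A sum cut at most doubles the largest $|h|$. Thus $|h|\le K4^{KN}$ and $D\le 2K^24^{KN}$ throughout. The total number of cuts is at most $2NK^24^{KN}=2^{2^{O(L)}}$. ∎

## Discussion and Comparison with Fractional Cuts

Bowman and Nemhauser gave a heuristic reason to expect Gomory's cut to be better than (4). Problem (10) measures the difference. Apply Gomory's lexicographic method with the rows ordered $y,x$. A cut from the first row brings $y$ down to its integer part or lower. At an integer level $y\ge2$, all feasible points have $0<x<1$, so one cut from the second row forces $y$ to decrease. At level 1, one such cut finishes the problem. Thus $2q$ fractional cuts suffice, against more than $2^{q-5}$ unit cuts. By (13), a terminating unit cut method also meets a tableau entry $1/g$ whose denominator has at least $q-1$ bits.

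Theorem 2 says more than that the postponement in [2] cannot be dropped. With the cuts of [2], every terminating run on (7) has delay $\Omega(\log q)$. The delay must therefore be allowed to grow at least in proportion to the input length.

Theorem 2 depends on cutting from the objective row, while Theorems 1 and 3 allow any unit cut. Theorem 3 does not cover methods that raise the right-hand side of (2), or that divide a cut by the common factor of its coefficients in the original variables and round. Such division does not rescue the method of Theorem 1, since every inequality arising there already has coprime coefficients. We have not determined the worst-case number of unit cuts for three or more variables.
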